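\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\bx}{{\bf x}}
\newcommand{\bp}{{\bf p}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\C}{{\cal C}}
\begin{document}

\title{How far the weak Le Chatelier principle departs from evolutionary stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An evolutionarily stable interior equilibrium of the replicator dynamics
obeys the weak Le Chatelier principle: no perturbation is amplified in
the majorization order. The converse fails, and we determine by how
much. Let $\lambda_1\geq\lambda_2\geq\ldots$ be the eigenvalues of the
symmetric part of the linearized dynamics, so that evolutionary
stability means $\lambda_1<0$, and let $\kappa$ be the norm of the
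antisymmetric part. For $n$ equally abundant groups that obey the weak
principle near equilibrium, the best constant $G\geq0$ in
$\lambda_k\leq G\kappa$ is within $3$ of $\frac{2}{\pi}\ln\ln(en/k)$, for
all $k<n$. For an arbitrary interior equilibrium we find the best
constant for $\lambda_1$ with the same accuracy. It is governed by the
number of scales spanned by the abundances. The lower bounds come from
mutualistic, globally stable games that obey the weak principle at every
interior state. In contrast, for large Gaussian random games with equal
abundances the weak principle and evolutionary stability have the same
threshold.
\end{abstract}

\maketitle

\section{Introduction}

{\it A displaced equilibrium should not react by enlarging the
displacement.} This is the weak form of the Le Chatelier principle.
Allahverdyan and Galstyan \cite{ag} made it precise for the replicator
dynamics by means of majorization \cite{olkin}: a perturbation is
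amplified if it grows according to all convex measures of distance from
the equilibrium at once.

The standard stability concept for this dynamics is evolutionary
stability \cite{hofbauer}. It selects one convex measure, the relative
entropy, and requires it to decay. Hence it implies the weak principle.
Ref.~\cite{ag} gave games with three groups where the converse fails,
and proposed the weak principle as a stability concept of wider scope.
How much wider was left open. A large gap is conceivable, since under
the weak principle each perturbation may have its own decaying measure.

Our aim is to find the size of this gap. It has two natural ingredients.
The first is the growth rate of the relative entropy, which near the
equilibrium is a quadratic form with eigenvalues $\lambda_k$. In ecology
the largest eigenvalue of such a form is called reactivity
\cite{neubert,tang,caravelli}. The second is the norm $\kappa$ of the
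non-reciprocal (zero-sum) part of the interactions. For $\kappa=0$ an
eigenvector with $\lambda_k>0$ is itself amplified, so the whole gap is
due to non-reciprocity.

We obtain the following for an interior Nash equilibrium of $n$ groups.
{\it i)} If the groups are equally abundant, the weak principle permits
$\lambda_k/\kappa$ to be as large as $\frac{2}{\pi}\ln\ln(en/k)$, and no
larger, up to a bounded additive term. {\it ii)} For arbitrary
abundances the corresponding value for $\lambda_1/\kappa$ is
$\frac{2}{\pi}\ln\Lambda$, where $\Lambda$ is an explicit count of
abundance scales. {\it iii)} These values are reached, up to the same
additive term, by mutualistic and globally stable replicators.
{\it iv)} For equal abundances and Gaussian non-reciprocal interactions,
drawn independently of the reciprocal ones, the gap closes as
$n\to\infty$. As a by-product, mutualism does not imply the weak
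principle for four groups, nor for many groups, contrary to the
expectation expressed in \cite{ag}.

Section \ref{setup} fixes the notation and formulates the results.
Section \ref{upper} proves the upper bounds, and section \ref{lower}
constructs games that match them. Random games are treated in section
\ref{random}. In the last section we relate the results and methods to
earlier work.

\section{Replicator dynamics and the weak principle}
\label{setup}

\subsection{Equations of motion}

The frequencies $x_i$ of $n\geq2$ groups evolve as
\begin{equation}
\dot x_i=x_i\,[(A\bx)_i-\bx^{\rm T}A\bx],
\label{rep}
\end{equation}
where $A=\{a_{il}\}$ is the pay-off matrix. Adding a constant to a
column of $A$ does not change (\ref{rep}), so we set $a_{ll}=0$. The
game is {\it mutualistic} if $a_{il}>0$ for all $i\neq l$. Throughout,
$\bp>0$ is an interior Nash equilibrium, i.e., $(A\bp)_i$ does not depend
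on $i$. It is {\it barocentric} if $p_i=1/n$.

A perturbation is described by $z_i=x_i/p_i-1$. Put
\begin{equation}
\ip{y}{z}={\sum}_i p_iy_iz_i,\qquad \Z=\{z:\ip{1}{z}=0\}.
\end{equation}
Norms and adjoints refer to this inner product. Define $M:\Z\to\Z$ by
\begin{equation}
(Mz)_i={\sum}_l a_{il}p_lz_l-{\sum}_{j,l}p_ja_{jl}p_lz_l .
\end{equation}
Then (\ref{rep}) reads
\begin{equation}
\dot x_i/x_i=(Mz)_i-\ip{z}{Mz},
\label{motion}
\end{equation}
and its linearization is $\dot z=Mz$. Every operator $M$ on $\Z$ comes
from a game with equilibrium $\bp$, namely
\begin{equation}
a_{il}=(Mz^{[l]})_i-(Mz^{[l]})_l,\qquad z^{[l]}_i=\delta_{il}/p_l-1 .
\label{payoff}
\end{equation}
Indeed, $\sum_lx_lz^{[l]}=z$, so $A\bx$ and $Mz$ differ by a constant
vector.

\subsection{Evolutionary stability and non-reciprocity}

Write
\begin{equation}
S=\tfrac12(M+M^*),\quad K=\tfrac12(M-M^*),\quad \kappa=\|K\|,
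\end{equation}
and let $\lambda_1\geq\ldots\geq\lambda_{n-1}$ be the eigenvalues of $S$.
The operator $K$ depends only on the differences $a_{il}-a_{li}$. From
(\ref{motion}),
\begin{equation}
\frac{\dd}{\dd t}{\sum}_ip_i\ln\frac{p_i}{x_i}
=(\bx-\bp)^{\rm T}A(\bx-\bp)=\ip{z}{Sz}.
\label{entropy}
\end{equation}
Thus $\bp$ is evolutionarily stable if and only if $\lambda_1<0$. If
$\lambda_k>0$, evolutionary stability fails by the margin $\lambda_k$ on
a $k$-dimensional space of perturbations.

\subsection{The weak principle}

We call an interior state $\bx$ {\it amplified} if the ratios $x_i/p_i$
are distinct and, when the groups are numbered by decreasing ratio,
\begin{equation}
{\sum}_{i=1}^m\dot x_i>0,\qquad m=1,\ldots,n-1.
\label{amp}
\end{equation}
The {\it local weak principle} holds if some neighborhood of $\bp$
contains no amplified state.\footnote{Ref.~\cite{ag} also admits equal
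ratios. Our convention makes the hypothesis of the upper bounds as weak
as possible. The examples of section \ref{lower} obey the principle under
either convention.} Summation by parts shows that (\ref{entropy}) is
positive at an amplified state. Hence $\lambda_1\leq0$ implies the weak
principle everywhere, as noted in \cite{ag}.

\subsection{Formulation of the results}

Let $G_k(\bp)$ be the smallest $G\geq0$ such that $\lambda_k\leq G\kappa$
for all games that have the equilibrium $\bp$ and obey the local weak
principle. No stability of $\bp$ is assumed.

Arrange the abundances as $p_{(1)}\leq\ldots\leq p_{(n)}$, put
$P_i=p_{(1)}+\ldots+p_{(i)}$, and define
\begin{equation}
\Lambda_h=1+{\sum}_{i>h}\frac{p_{(i)}}{P_i},\qquad \Lambda=\Lambda_1 .
\label{Lambda}
\end{equation}
For the barocentric equilibrium $\Lambda$ is the harmonic number
$H_n=\sum_{i\leq n}1/i$. If each group is much more abundant than the
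preceding one, $\Lambda$ is close to $n$.

{\bf Result A.} {\it For the barocentric equilibrium and all
$1\leq k\leq n-1$,}
\begin{equation}
-3\leq G_k-\frac{2}{\pi}\ln\ln\frac{en}{k}\leq2 .
\label{A}
\end{equation}

{\bf Result B.} {\it For every interior equilibrium,}
\begin{equation}
-3\leq G_1(\bp)-\frac{2}{\pi}\ln\Lambda\leq\frac{4}{\pi}.
\label{B}
\end{equation}

{\it Whenever the lower bound on $G_k$ in (\ref{A}) or (\ref{B}) is
positive, it is realized by a mutualistic game in which $\bp$ attracts
the whole interior of the simplex and the weak principle holds at every
interior state.}

{\bf Result C.} {\it Fix $\bp$, $S$, $\sigma>0$ and $0<\delta<1$. In an
orthonormal basis of $\Z$, let the entries of $K$ above the diagonal be
independent centered Gaussians with variance $\sigma^2/n$. If
\begin{equation}
\lambda_1\geq4\sigma\sqrt{\Lambda\ln(n/\delta)/n},
\label{Cres}
\end{equation}
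the local weak principle fails with probability at least $1-\delta$.}

\section{Upper bounds}
\label{upper}

\subsection{Cuts and ties}
\label{cuts}

Fix a numbering of the groups and put $s_m=p_1+\ldots+p_m$. For
$1\leq m\leq n-1$ define the {\it cut} $w_m\in\Z$ by $(w_m)_i=1-s_m$ for
$i\leq m$ and $(w_m)_i=-s_m$ for $i>m$. The cuts form a basis of $\Z$,
with
\begin{equation}
z={\sum}_md_mw_m,\qquad d_m=z_m-z_{m+1}.
\end{equation}
The non-increasing vectors of $\Z$ form the cone $\C$ where all
$d_m\geq0$. A cut is {\it active} for $z\in\C$ if $d_m>0$. For $v\in\Z$
and $m\leq l$,
\begin{equation}
\ip{w_m}{v}=\sum_{i\leq m}p_iv_i,\quad \ip{w_m}{w_l}=s_m(1-s_l)>0.
\label{gram}
\end{equation}
In particular, any two non-zero vectors of $\C$ have a positive inner
product.

Let us show that {\it the local weak principle fails if some non-zero
$z\in\C$ satisfies}
\begin{equation}
\ip{w_m}{Mz}>0\quad\text{\it for all its active cuts}.
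\label{test}
\end{equation}
Renumber the groups inside each level set of $z$ so that $v=Mz$ is
non-increasing there. This does not affect the active cuts. Join the
points $(s_m,\sum_{i\leq m}p_iv_i)$, $0\leq m\leq n$, by segments. Over
each level set the resulting function is concave. It is non-negative at
both ends, and positive at one end at least, because $z$ has two or more
levels. Hence $\ip{w_m}{Mz}>0$ for all $1\leq m\leq n-1$.

These strict inequalities survive when a small positive multiple of
$\sum_mw_m$ is added to $z$, which removes all ties. For
$x_i=p_i(1+\epsilon z_i)$, Eq.~(\ref{motion}) gives
$\sum_{i\leq m}\dot x_i=\epsilon\ip{w_m}{Mz}+O(\epsilon^2)$. So $\bx$ is
amplified for all small $\epsilon>0$.

\subsection{Decomposition of a perturbation}

Suppose that the local weak principle holds. We claim that {\it every
non-zero $z\in\C$ is a sum of non-zero vectors $u_1,\ldots,u_r\in\C$
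such that}
\begin{equation}
\ip{u_j}{Mu_l}\leq0\quad\text{\it for all}\quad j\leq l .
\label{peel}
\end{equation}
We use Ville's theorem of the alternative \cite{cps}: for a real matrix
$B$, either $Bd>0$ for some $d\geq0$, or $B^{\rm T}c\leq0$ for some
non-zero $c\geq0$. Let $J$ be the set of active cuts of $z$, and take
$B_{ml}=\ip{w_m}{Mw_l}$ with $m,l\in J$. The first option would give
(\ref{test}). Hence there is a non-zero $u=\sum_{m\in J}c_mw_m\in\C$ with
$\ip{u}{Mw_l}\leq0$ for all $l\in J$.

Let $u_1$ be the largest multiple of $u$ for which $z-u_1\in\C$. The
remainder has fewer active cuts, and we repeat the step until it
vanishes. All pieces obtained from step $j$ onwards are non-negative
combinations of the cuts active at step $j$. This gives (\ref{peel}).

Substituting $S=M-K$ in the terms with $j<l$ of
$\sum_{j,l}\ip{u_j}{Su_l}$, and using (\ref{peel}), we get
\begin{equation}
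\ip{z}{Sz}\leq-2{\sum}_{j<l}\ip{u_j}{Ku_l}.
\label{area}
\end{equation}
The right-hand side no longer contains $S$. There may be as many as
$n-1$ pieces. However, they are all ordered in the same way, and we show
next that their number is not what matters.

\subsection{Number of scales in a perturbation}
\label{scales}

For non-zero $z\in\C$ put $F_m=\ip{w_m}{z}>0$ and
\begin{equation}
E(z)={\sum}_md_m\frac{\|w_m\|^2}{F_m}.
\end{equation}
If $u=\sum_mc_mw_m\in\C$, the triangle and Cauchy--Schwarz inequalities
give
\begin{equation}
\|u\|^2\leq\Big(\sum_mc_m\|w_m\|\Big)^2
\leq\ip{u}{z}\sum_mc_m\frac{\|w_m\|^2}{F_m}.
\label{cs}
\end{equation}
Hence every decomposition $z=\sum_ju_j$ into non-zero vectors of $\C$
satisfies
\begin{equation}
{\sum}_j\frac{\|u_j\|^2}{\ip{u_j}{z}}\leq E(z).
\label{energy}
\end{equation}

We now prove that {\it if the maximum and the minimum of $z$ are each
attained on at least $h$ groups, then}
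\begin{equation}
E(z)\leq2\Lambda_h .
\label{Ebound}
\end{equation}
Let $g_m=\sqrt{s_m(1-s_m)}$, so that $g_m=\|w_m\|$ for $0<m<n$. Put
$b_m=g_m^2/F_m$, with $F_0=F_n=b_0=b_n=0$. Since $p_mz_m=F_m-F_{m-1}$,
summation by parts gives
\begin{align}
E(z)&=\sum_{m=1}^n\frac{(F_m-F_{m-1})(b_m-b_{m-1})}{p_m}\nonumber\\
&\leq\sum_{m=1}^n\frac{(g_m-g_{m-1})^2}{p_m}.
\end{align}
The inequality is $F_mb_{m-1}+F_{m-1}b_m\geq2g_mg_{m-1}$, applied to each
term. Next,
\begin{align}
g_m-g_{m-1}={}&\sqrt{1-s_m}\,(\sqrt{s_m}-\sqrt{s_{m-1}})\nonumber\\
&-\sqrt{s_{m-1}}\,(\sqrt{1-s_{m-1}}-\sqrt{1-s_m})
\end{align}
is a difference of two non-negative numbers, bounded respectively by
$p_m/\sqrt{s_m}$ and $p_m/\sqrt{1-s_{m-1}}$. Therefore
\begin{equation}
E(z)\leq\sum_{m=1}^n\frac{p_m}{s_m}+\sum_{m=1}^n\frac{p_m}{1-s_{m-1}}.
\label{twosums}
\end{equation}

Merging the first $h$ groups into one, and likewise the last $h$, removes
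only inactive cuts and does not change $E(z)$. Apply (\ref{twosums})
after this merging. Its first sum is then at most
$1+\sum_{m>h}p_m/s_m$, in the original numbering.

This expression is largest when the $p_m$ are increasing. Indeed, let
$q>q'$ be adjacent abundances, preceded by the total abundance $s$.
Moving $q'$ before $q$ increases the later of their two terms. It also
increases the sum of the two terms, by
\begin{equation}
\frac{qq'}{s+q+q'}\Big(\frac{1}{s+q'}-\frac{1}{s+q}\Big)>0,
\end{equation}
and leaves the other terms unchanged. So the first sum is at most
$\Lambda_h$. The second sum is the first one for the reversed numbering,
and (\ref{Ebound}) follows.

\subsection{Growth rate of the relative entropy}

Let us show that {\it under the local weak principle, any unit vector
$z\in\Z$ whose maximum and minimum are each attained on at least $h$
groups satisfies}
\begin{equation}
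\ip{z}{Sz}\leq\frac{2\kappa}{\pi}\,(2+\ln\Lambda_h).
\label{rate}
\end{equation}
Number the groups so that $z\in\C$, and take the decomposition
(\ref{peel}). The numbers $\nu_j=\ip{u_j}{z}$ are positive and sum to
$1$. Divide $[0,1]$ into consecutive intervals of lengths $\nu_j$, and
put $\gamma(t)=u_j/\nu_j$ on the $j$th interval.

For a real $f\in L^2[0,1]$ let $f_j$ be its average on that interval.
Since $\ip{u_j}{u_l}\geq0$ and $2f_jf_l\leq f_j^2+f_l^2$,
\begin{align}
\Big\|\int_0^1f\gamma\,\dd t\Big\|^2&={\sum}_{j,l}f_jf_l\ip{u_j}{u_l}
\nonumber\\
&\leq{\sum}_jf_j^2\nu_j\leq\int_0^1f^2\,\dd t .
\label{contr}
\end{align}
By (\ref{energy}, \ref{Ebound}) we also have
$\int_0^1\|\gamma\|^2\dd t\leq2\Lambda_h$.

The functions $\sqrt2\cos(2q-1)\pi t$ and $\sqrt2\sin(2q-1)\pi t$,
$q=1,2,\ldots$, are orthonormal on $[0,1]$. Let $\xi_q,\eta_q\in\Z$ be
the corresponding Fourier coefficients of $\gamma$, and put
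$\tau_q=\frac12(\|\xi_q\|^2+\|\eta_q\|^2)$. Eq.~(\ref{contr}) and
Bessel's inequality give
\begin{equation}
0\leq\tau_q\leq1,\qquad{\sum}_q\tau_q\leq\Lambda_h .
\label{tau}
\end{equation}

Because $\ip{u_j}{Ku_j}=0$, the right-hand side of (\ref{area}) equals
\begin{equation}
-\int_0^1\!\!\int_0^1\sgn(t-t')\,\ip{\gamma(t')}{K\gamma(t)}\,\dd t'\dd t .
\end{equation}
Insert the series
$\sgn y=\frac4\pi\sum_{q\geq1}\frac{\sin(2q-1)\pi y}{2q-1}$, which
converges in $L^2[-1,1]$. The antisymmetry of $K$ yields
\begin{equation}
\ip{z}{Sz}\leq-\frac4\pi\sum_q\frac{\ip{\xi_q}{K\eta_q}}{2q-1}
\leq\frac{4\kappa}{\pi}\sum_q\frac{\tau_q}{2q-1}.
\end{equation}

Write $\Lambda_h=N+\vartheta$ with an integer $N\geq1$ and
$0\leq\vartheta<1$. Under (\ref{tau}) the last sum is at most
\begin{equation}
\sum_{q=1}^N\frac1{2q-1}+\frac{\vartheta}{2N+1}\leq1+\frac12\ln\Lambda_h .
\end{equation}
Here we used $\ln(1+y)\geq2y/(2+y)$, with $y=1/(q-1)$ for $q\geq2$ and
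with $y=\vartheta/N$. This proves (\ref{rate}).

Taking $h=1$ and the leading eigenvector of $S$ gives the upper bound in
(\ref{B}).

\subsection{Higher eigenvalues}

For $k\geq2$ we use the freedom of choosing $z$ within the span $W$ of
$k$ leading eigenvectors. We claim that {\it any $k$-dimensional subspace
$W\subseteq\Z$ contains a non-zero vector whose maximum and minimum are
each attained on at least $h=\lfloor k/2\rfloor$ groups.}

Consider the $k$-dimensional polytope $\{z\in W:|z_i|\leq1\text{ for all
}i\}$. At a vertex at least $k$ coordinates equal $\pm1$. Along an edge
at least $k-1$ coordinates are fixed at $\pm1$. Say that a vertex has
type I if fewer than $h$ coordinates equal $1$, and type II if fewer than
$h$ equal $-1$. Since $2h-2<k-1$, no vertex has both types, and no edge
joins type I to type II.

The edge graph of a polytope is connected. If every vertex had a type,
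all would therefore have the same type. This is impossible, since
$z\to-z$ exchanges the types. A vertex with neither type is the required
vector.

On $W$ we have $\ip{z}{Sz}\geq\lambda_k\|z\|^2$. Hence (\ref{rate})
gives, for every $\bp$ and $k$,
\begin{equation}
\lambda_k\leq\frac{2\kappa}{\pi}(2+\ln\Lambda_h),\qquad
h=\max\{1,\lfloor k/2\rfloor\}.
\label{general}
\end{equation}
For the barocentric equilibrium, $h\geq k/3$ implies
\begin{equation}
\Lambda_h\leq1+\ln\frac nh\leq\ln\frac{3en}{k}\leq(1+\ln3)\ln\frac{en}{k}.
\label{baro}
\end{equation}
As $\frac2\pi[2+\ln(1+\ln3)]<2$, we obtain the upper bound in (\ref{A}).

Eqs.~(\ref{general}, \ref{baro}) also show that the spectrum has a doubly
exponential tail at the barocentric equilibrium. For $y>0$,
\begin{equation}
\#\{k:\lambda_k>y\kappa\}\leq3en\exp(-e^{\pi y/2-2}).
\label{tail}
\end{equation}

\section{Replicators that match the bounds}
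\label{lower}

\subsection{Ladders}

Write $p(D)=\sum_{i\in D}p_i$ and $\osc z=\max_iz_i-\min_iz_i$. Given
two disjoint non-empty sets $D,D'$ of groups, define
\begin{equation}
e=\alpha\Big(\frac{1_D}{p(D)}-\frac{1_{D'}}{p(D')}\Big),\quad
\frac1{\alpha^2}=\frac1{p(D)}+\frac1{p(D')},
\label{rung}
\end{equation}
where $1_D$ is the indicator of $D$. Then $e$ is a unit vector of $\Z$,
and
\begin{equation}
\max_i|e_i|\leq1/\alpha,\qquad|\ip{e}{z}|\leq\alpha\osc z .
\label{rungbounds}
\end{equation}
The second bound holds because $\ip{e}{z}/\alpha$ is a difference of two
averages of $z$.

A {\it ladder of height} $\ell$ is a sequence
$e^{(1)},\ldots,e^{(\ell)}$ of such vectors with disjoint supports and
$\alpha_{j+1}\geq2\alpha_j$. Suppose that $\bp$ admits $k$ ladders of
height $\ell$ with mutually disjoint supports. For each ladder form the
operator
\begin{equation}
z\mapsto\frac2\pi\sum_{j<l}\frac{\ip{e^{(j)}}{z}}{l-j}\,e^{(l)} ,
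\end{equation}
through which rarer sets of groups act on more abundant ones. Let $T$ be
the sum of these $k$ operators. Define the game by (\ref{payoff}) with
$M=T-I$.

On the span of each ladder, $K$ has the matrix with zero diagonal and
off-diagonal entries $1/[\pi(l-j)]$. It vanishes on the orthogonal
complement of the ladders. Hilbert's inequality \cite{hlp} states that
this matrix has norm at most $1$. So $\kappa\leq1$.

For each ladder take the unit vector $v=\ell^{-1/2}\sum_je^{(j)}$. Then
\begin{equation}
\ip{v}{Tv}=\frac2{\pi\ell}\sum_{d=1}^{\ell-1}\frac{\ell-d}{d}
=\frac2\pi(H_\ell-1).
\end{equation}
These $k$ vectors are orthonormal, and $T$ does not couple different
ladders. The min-max principle and $H_\ell\geq\ln\ell+\frac12$ give
\begin{equation}
\lambda_k\geq\frac2\pi\Big(\ln\ell-\frac12\Big)-1 .
\label{ladder}
\end{equation}

\subsection{Stability features}

Each group belongs to the support of at most one vector $e^{(l)}$. On
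that support (\ref{rungbounds}) gives
\begin{equation}
|(Tz)_i|\leq\frac2\pi\sum_{j<l}\frac{\alpha_j/\alpha_l}{l-j}\osc z
\leq\frac{2\ln2}{\pi}\osc z ,
\end{equation}
and $Tz$ vanishes off these supports. Let $z\neq0$ have a maximum at $i$
and a minimum at $j$. Then
\begin{equation}
(Mz)_i-(Mz)_j\leq-\beta\osc z,\quad\beta=1-\frac{4\ln2}{\pi}>0.
\label{osc}
\end{equation}
This has three consequences.

{\it The weak principle holds at every interior state.} For
$\bx\neq\bp$, Eqs.~(\ref{motion}, \ref{osc}) give
$\dot x_i/x_i<\dot x_j/x_j$. Hence $\dot x_i<0$ or $\dot x_j>0$. The sum
in (\ref{amp}) is thus negative for $m=1$ or for $m=n-1$, however ties
are broken.

{\it The equilibrium is globally stable.} Put
$V=\ln[\max_i(1+z_i)/\min_i(1+z_i)]$. By (\ref{motion}, \ref{osc}) its
right derivative in time is at most $-\beta\osc z$. Since
$\max_i(1+z_i)\geq1$, we have $\osc z\geq1-e^{-V}$. So $V$ decreases to
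zero along every interior trajectory.

{\it The game is mutualistic.} The vector $z^{[l]}$ in (\ref{payoff}) has
its maximum at $l$ and its minimum at every $i\neq l$. Hence (\ref{osc})
gives $a_{il}>0$.

\subsection{Height of the ladders}

Put $L=\ln(en/k)$ in the case of (\ref{A}), and $L=\Lambda$ in the case
of (\ref{B}). The claimed lower bound is $\frac2\pi\ln L-3$. It is
negative for $L<18$, so we assume $L\geq18$. Since
$\frac2\pi(\ln9+\frac12)+1<3$, it suffices by (\ref{ladder}) to find
ladders of height $\ell\geq L/9$.

For the barocentric equilibrium, let both sets defining $e^{(j)}$ contain
$4^{j-1}$ groups. Then $\alpha_{j+1}=2\alpha_j$, and one ladder uses
fewer than $4^\ell$ groups. There is room for $k$ ladders of height
\begin{equation}
\ell=\lfloor\log_4(n/k)\rfloor\geq\frac{L-1}{\ln4}-1\geq\frac L9 .
\end{equation}
This completes the proof of Result A.

For general $\bp$ we need one ladder. Number the groups by increasing
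abundance. Start from $i=n$, and repeatedly pass from $i$ to the largest
$i'\geq0$ with $P_{i'}\leq P_i/2$, where $P_0=0$. Stop on reaching $0$.
This divides the groups into $R$ intervals $(i',i]$. Each contributes at
most $2$ to $\Lambda=\sum_ip_{(i)}/P_i$, so $R\geq\Lambda/2$.

Denote the intervals by $D_1,\ldots,D_R$, starting with the rarest
groups, and put $t_j=p(D_1\cup\ldots\cup D_j)$. Then
\begin{equation}
t_{j+1}\geq2t_j,\qquad t_j/2\leq p(D_j)\leq t_j\leq p(D_{j+1}).
\end{equation}
For the pair $(D_j,D_{j+1})$, Eq.~(\ref{rung}) therefore gives
$t_j/4\leq\alpha^2\leq t_j$. As $t_{j+4}\geq16t_j$, the pairs with
$j=1,5,9,\ldots$ and $j<R$ form a ladder. Its height satisfies
\begin{equation}
\ell\geq\frac{R-1}4\geq\frac{\Lambda-2}{8}\geq\frac\Lambda9 .
\end{equation}
This completes the proof of Result B.

\section{Random games}
\label{random}

\subsection{Random non-reciprocity}

In the ladder games $K$ is closely tuned to $S$. Result C concerns the
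opposite situation. To prove it we select, from $S$ alone, a perturbation
that satisfies (\ref{test}) with a margin.

Number the groups so that a unit leading eigenvector $z^0$ of $S$ lies in
$\C$. Define
\begin{equation}
\rho(z)={\sum}_md_m\|w_m\|,\qquad
\epsilon=\sigma\sqrt{2\ln(n/\delta)/n}.
\end{equation}
Note that $\rho$ is linear on $\Z$. Eq.~(\ref{cs}) with $u=z=z^0$,
together with (\ref{Ebound}), gives $\rho(z^0)\leq\sqrt{2\Lambda}$. So
(\ref{Cres}) implies $\lambda_1\geq2\epsilon\rho(z^0)$.

Let $z$ maximize $\ip{z}{Sz}-2\epsilon\rho(z)$ among unit vectors of
$\C$. The maximum is non-negative, as $z^0$ shows. For the active cuts of
$z$ the Lagrange conditions read
\begin{equation}
\ip{w_m}{Sz}-\epsilon\|w_m\|=\mu\ip{w_m}{z}.
\end{equation}
Multiplying by $d_m$ and summing gives
$\mu=\ip{z}{Sz}-\epsilon\rho(z)\geq0$. Hence
$\ip{w_m}{Sz}\geq\epsilon\|w_m\|$ for every active cut.

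The vector $z$ does not depend on $K$. Therefore $\ip{w_m}{Kz}$ is a
centered Gaussian with variance
\begin{equation}
\frac{\sigma^2}{n}\big(\|w_m\|^2-\ip{w_m}{z}^2\big)
\leq\frac{\sigma^2}{n}\|w_m\|^2 .
\end{equation}
The probability of $\ip{w_m}{Kz}\leq-\epsilon\|w_m\|$ is at most
$e^{-n\epsilon^2/2\sigma^2}=\delta/n$. There are fewer than $n$ cuts, so
(\ref{test}) holds with probability at least $1-\delta$. This proves
Result C.

\subsection{Thresholds and mutualistic replicators}

Take the barocentric equilibrium and
\begin{equation}
M=X/\sqrt n-\theta I,
\label{ginibre}
\end{equation}
where $\theta>0$ is fixed and $X$ has independent standard Gaussian
entries in an orthonormal basis of $\Z$. We use two classical facts about
the limit $n\to\infty$ in probability. The spectral radius of $X/\sqrt n$
is at most $1+o(1)$ \cite{geman}. The largest eigenvalue of
$(X+X^{\rm T})/(2\sqrt n)$ tends to $\sqrt2$ \cite{furedi}. Thus $\bp$ is
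asymptotically stable for $\theta>1$, while $\lambda_1\to\sqrt2-\theta$.

Here $S$ and $K$ are independent, with $\sigma^2=1/2$. Condition on $S$
and apply Result C with $\delta=1/n$. The right-hand side of (\ref{Cres})
is $O(\ln n/\sqrt n)$. We conclude that {\it with probability tending to
one, the weak principle holds everywhere for $\theta>\sqrt2$, and fails
locally for $\theta<\sqrt2$.} This is the threshold of evolutionary
stability.

By (\ref{payoff}), an off-diagonal pay-off of (\ref{ginibre}) is Gaussian
with mean $\theta n$ and variance $2(n-1)$. All of them are positive with
probability at least $1-n^2e^{-\theta^2n/4}$. So for $1<\theta<\sqrt2$ a
typical large game is mutualistic and asymptotically stable, and yet
amplifies arbitrarily small perturbations.

Ref.~\cite{ag} showed that mutualism implies the weak principle for
$n=3$, and suggested in a footnote that the argument extends to
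$n\geq4$. The implication already fails for
\begin{equation}
A=\begin{pmatrix}0&4&1&1\\1&0&4&1\\1&1&0&4\\1&1&4&0\end{pmatrix}.
\end{equation}
The barocentric equilibrium is asymptotically stable, since $M$ has
eigenvalues $-1,-\frac14,-\frac14$. The perturbation $z=(1,1,-1,-1)$ has
the single active cut $w_2$, and $\ip{w_2}{Mz}=\frac1{16}$. So
(\ref{test}) holds.

\subsection{Summary}

For the barocentric equilibrium our results can be summarized as follows.

\begin{itemize}
\item The local weak principle implies
$\lambda_k\leq\kappa[\frac2\pi\ln\ln(en/k)+2]$.

\item Only the additive constant in this bound can be improved, even for
mutualistic, globally stable games that obey the weak principle
everywhere.

\item If $K$ is Gaussian and independent of $S$, a margin $\lambda_1$ of
order $\sigma\ln n/\sqrt n$ suffices to break the principle with high
probability.
\end{itemize}

\section{Conclusion}

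The weak Le Chatelier principle is more general than evolutionary
stability, and the ratio $\lambda_1/\kappa$ that measures the difference
is unbounded. For equal abundances its growth is extremely slow.
Eq.~(\ref{B}) gives $\lambda_1\leq3.3\kappa$ for all $n\leq10^9$. By
(\ref{tail}), the eigenvalues above $3\kappa$ number less than
$3\cdot10^{-6}n$, whatever $n$ is. A ratio of order $\ln n$ is possible,
but by Result B it requires abundances that span a number of scales
growing as a power of $n$.

The closest earlier mathematics concerns triangular operators. The theory
of Matsaev, Gohberg and Krein controls one Hermitian component of a
Volterra operator by the other \cite{gk}. Kahan proved a bound
logarithmic in the dimension for matrices with real spectrum
\cite{kahan}; see also \cite{angelos} for triangular truncation. We took
from that theory the Fourier expansion of the sign kernel and the use of
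the Hilbert matrix as a nearly extremal example. These account for the
factor $2/\pi$. The weak principle, however, supplies no triangular form
and does not make the spectrum real or imaginary. Decomposition
(\ref{peel}) takes the place of the triangular form. The second logarithm
in (\ref{A}), and the dependence on $\bp$ and $k$, come from the ordering
that underlies majorization.

Other tools are also classical. Excluding (\ref{test}) is a
semimonotonicity condition, and Ville's alternative is the usual way of
dualizing it \cite{cps}. The summation by parts in section \ref{scales}
is a discrete form of Picone's inequality. Using vertices of a section of
the cube to find flat vectors is a standard device of approximation
theory \cite{pinkus}. The Lyapunov function $V$ is Hilbert's projective
metric.

The thresholds of stability and reactivity in random ecosystems are well
known \cite{may,tang}, and transient amplification between them was
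studied in \cite{caravelli}. Those works measure amplification in one
norm. Section \ref{random} shows that, at the threshold of reactivity,
some perturbation of (\ref{ginibre}) starts to grow in all convex
measures at once.

Two questions remain open. We have not found the optimal additive
constants, and our lower bound in (\ref{A}) becomes positive only for
very large $n/k$. For $k\geq2$ and unequal abundances we have the upper
bound (\ref{general}), but we do not claim that it is sharp.

\end{document}
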